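# Lower Bounds for Signed-Rank Variable Selection with Frozen Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract** The signed-rank adaptive Lasso of Abebe and Bindele is computed by freezing the residual ranks at a preliminary fit and solving one weighted $L_1$ problem. We determine how much of the accuracy of signed-rank regression can survive this step. The setting has fixed dimension, predictors with an exponential moment, a symmetric unimodal Lipschitz error density, and no leverage weights. For scores that vanish linearly at zero, such as Wilcoxon scores, the frozen loss is locally cubic. With BIC tuning, the estimator is not $\sqrt n$-consistent at any nonzero parameter, and its worst-case error has the exact order $(\log n/n)^{1/3}$. At a parameter with both zero and nonzero coefficients, some tuning rule gives the oracle property if and only if the design satisfies a moment identity. This holds even for rules that know the true parameter. On suitable two-variable designs, every rule that selects consistently is worse than no selection by an arbitrarily large factor. Updating the ranks does further harm: at a nonzero parameter, the $k$th BIC fit has error of order $(\log n/n)^{2^{-k}}$. Adding a constant $\epsilon_n$ to the scores makes the oracle property attainable for all designs exactly when $\sqrt n\,\epsilon_n\to\infty$.

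**Keywords** Adaptive Lasso • Wilcoxon scores • Oracle property • One-step estimation • Reweighted LAD

## 1 Introduction

Rank regression resists heavy-tailed errors and loses little efficiency at the normal model, which makes it a natural basis for variable selection. Penalized versions were studied by Johnson and Peng (2008), Wang and Li (2009) and Wang et al. (2020), among others. Computation is the usual obstacle. A Wilcoxon fit can be passed to least absolute deviations (LAD) software, but the resulting problem has order $n^2$ rows (Terpstra and McKean 2005). Alternatives include reweighted least squares (Sievers and Abebe 2004) and subgradient methods (Tu et al. 2026).

Abebe and Bindele (2016) proposed a shorter route, building on the LAD-Lasso of Wang et al. (2007) and its weighted form (Arslan 2012). They state an oracle property for the minimizer of a penalized signed-rank dispersion. Their algorithm evaluates the ranks once, at the unpenalized fit, and then solves a weighted LAD problem with one row for each observation and one for each coefficient.

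Such shortcuts often cost little. The oracle property survives a one-step approximation of the penalty (Zou and Li 2008) and a quadratic approximation of the loss (Wang and Leng 2007). The closest negative results that we know concern reweighted least squares. He and Portnoy (1992) showed that it inherits the rate of a slow initial estimator, and Welsh and Ronchetti (2002) compared it unfavorably with other one-step methods. Separately, Pötscher and Schneider (2009) showed that a consistently selecting adaptive Lasso is not uniformly $\sqrt n$-consistent. For BIC-type tuning, that loss is only logarithmic.

We show that freezing Wilcoxon ranks costs much more. It starts from a $\sqrt n$-consistent estimator and loses a power of $n$ in the worst case. On many designs, no tuning recovers the oracle property. The reason is that an $L_1$ criterion draws its curvature from the residuals nearest zero, and these receive almost no Wilcoxon weight. The mechanism resembles LAD regression with an error density that vanishes at the median (Knight 1998). Here the density is regular, and the algorithm itself creates the degeneracy, centered at a random point.

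We work with the model

$$y_i=x_i'\beta_0+e_i,\qquad 1\le i\le n,$$

where $\beta_0\in\mathbb R^d$ and $d$ is fixed. Put $z_i(\beta)=y_i-x_i'\beta$, and let $R_i(\beta)$ be the number of $k$ with $|z_k(\beta)|\le|z_i(\beta)|$. The scores are $a_n(i)=\epsilon_n+\varphi(i/(n+1))$, with $\varphi(0)=0$. Wilcoxon scores correspond to $\varphi(u)=u$ and $\epsilon_n=0$. The unpenalized estimator $\tilde\beta$ minimizes

$$D_n(\beta)=\frac1n\sum_{i=1}^n a_n(i)\,|z(\beta)|_{(i)},$$

where $|z(\beta)|_{(i)}$ is the $i$th smallest absolute residual. With the ranks frozen at a point $b$, define

$$L_b(\beta)=\frac1n\sum_{i=1}^n a_n(R_i(b))\,|z_i(\beta)|,\qquad \hat\beta(b,\lambda)\in\operatorname*{Argmin}_{\beta\in\mathbb R^d}\Big\{L_b(\beta)+\sum_{j=1}^d\lambda_j|\beta_j|\Big\}.\tag{1}$$

The algorithm in Sect. 2.3.3 of Abebe and Bindele (2016), without leverage weights, returns $\hat\beta=\hat\beta(\tilde\beta,\lambda)$ with

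$$\lambda_j=\frac{\tau_n}{n|\tilde\beta_j|}.\tag{2}$$

Here $\tau_n=1$ for AIC and $\tau_n=\log n$ for BIC. Leverage weights are treated in Theorem 2.

*Remark 1.* Our lower bounds concern the output of this algorithm. They do not apply to the exact minimizer of the penalized dispersion. All statements hold for any measurable choice of minimizers. An infinite $\lambda_j$ forces $\beta_j=0$, and in the proofs it can be replaced by a sufficiently large finite value.

## 2 Asymptotics

The following assumptions are in force throughout.

$(I_1)$ The $x_i$ are i.i.d., $E\exp(c\|x\|)<\infty$ for some $c>0$, and $\Sigma=E[xx']$ is positive definite.

$(I_2)$ The $e_i$ are i.i.d. and independent of the predictors. Their distribution function $F$ has a density $f$ that is Lipschitz, symmetric about zero and non-increasing on $\mathbb R^+$.

$(I_3)$ The function $\varphi$ is non-decreasing and Lipschitz on $[0,1]$, and $\varphi(u)=\varphi'(0)u+O(u^2)$ with $\varphi'(0)>0$. Also $0\le\epsilon_n\to\epsilon<\infty$.

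Set $\psi(t)=\operatorname{sgn}(t)\{\epsilon+\varphi(2F(|t|)-1)\}$ and

$$\gamma=E\psi^2(e),\qquad \zeta=-\int\psi f'>0,\qquad \sigma^2=\gamma/\zeta^2.$$

As usual, $\sqrt n(\tilde\beta-\beta_0)$ converges in distribution to $Z\sim N(0,\sigma^2\Sigma^{-1})$. The frozen loss involves two further quantities. With $f_0=f(0)$, these are

$$\kappa=2f_0^2\varphi'(0),\qquad \Gamma(h)=E\big[x\,(x'h)\,|x'h|\big].$$

Thus $\Gamma$ is the gradient of $\frac13E|x'h|^3$. Let $A=\{1,\dots,p_0\}$ index the nonzero coefficients of $\beta_0$, let $B$ index the others, and partition vectors and matrices accordingly. The proofs of all theorems are given in the Appendix.

### 2.1 Rates Under AIC and BIC Tuning

In this subsection, $\tau_n\ge1$, $\tau_n/n\to0$ and $r_n=(\tau_n/n)^{1/3}$.

**Theorem 1.** *Let $\epsilon_n=0$ and let $\lambda$ be given by (2).*

*(i) If $\beta_0\ne0$ is fixed and $\tau_n\to\infty$, then $P(\hat\beta_B=0)\to1$ and*

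$$\sqrt{n/\tau_n}\,(\hat\beta_A-\beta_{0A})\xrightarrow{P}\mu\ne0,$$

*where $\mu$ is the unique solution of $\kappa\Gamma_j(\mu,0)=-1/\beta_{0j}$, $j\in A$. In particular, $\sqrt n\|\hat\beta-\beta_0\|\to\infty$ in probability.*

*(ii) There is a constant $C$ such that $P(\|\hat\beta-\beta_0\|\le Cr_n)\to1$ along every sequence of parameters. If $\beta_0=r_n\theta$ with $\theta\neq 0$ fixed, then*

$$P(\hat\beta=0)\to\begin{cases}1,&\kappa\max_j|\theta_j\Gamma_j(\theta)|<1,\\ 0,&\kappa\max_j|\theta_j\Gamma_j(\theta)|>1.\end{cases}$$

*Hence the worst-case rate is exactly $r_n$.*

Neither leverage weights nor another equivariant $\sqrt n$-consistent starting value removes these losses. Multiply the $i$th term of $L_b$ by a weight $w_i\in[0,1]$ that may depend on all the predictors. This covers the robust Mahalanobis weights of Abebe and Bindele (2016). Write $\hat\beta^w(b,\lambda)$ for the resulting estimator.

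**Theorem 2.** *Let $\epsilon_n=0$, and let $\beta_0$, possibly depending on $n$, satisfy $r_n\le\beta_{01}=o(\tau_n)$. Let $b$ be any estimator such that $b-\beta_0$ is $O_P(n^{-1/2})$ and changes sign when all the errors do. Put $\lambda_j=\tau_n/(n|b_j|)$. Then, for some $c>0$,*

$$\liminf_{n\to\infty}P\Big(\|\hat\beta^w(b,\lambda)-\beta_0\|\ge c\sqrt{\frac{\tau_n}{n\beta_{01}}}\Big)\ge\frac12 .$$

A fixed $\beta_{01}$ gives the lower bound $\sqrt{\log n/n}$ for BIC. The choice $\beta_{01}=r_n$ gives the lower bound $r_n$ for both criteria.

### 2.2 A Lower Bound for All Tuning Rules

One might hope that (2) is merely badly calibrated. To examine this, fix $\beta_0$ with $1\le p_0<d$. A *tuning rule* is any sequence of random vectors $\lambda\in[0,\infty]^d$. It may depend on the data, on their distribution and on $\beta_0$.

Let $\beta^o$ minimize $D_n$ subject to $\beta_B=0$. We say that a rule has the *oracle property* if

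$$P(\hat\beta_B=0)\to1\quad\text{and}\quad\sqrt n(\hat\beta-\beta^o)\xrightarrow{P}0.$$

The limit of $\sqrt n(\beta^o_A-\beta_{0A})$ is $Z^o=\Sigma_{AA}^{-1}(\Sigma Z)_A$. It has distribution $N(0,\sigma^2\Sigma_{AA}^{-1})$ and is independent of $Z_B$. Define

$$x_\perp=x_B-\Sigma_{BA}\Sigma_{AA}^{-1}x_A,\qquad H(\xi)=\operatorname*{Argmin}_{t\in\mathbb R^{p_0}}E|x_A't-x_\perp'\xi|^3,\qquad T=Z^o+H(Z_B).$$

With a square in place of the cube, $H$ would be zero. With the cube, $H\equiv0$ is equivalent to

$$E\big[x_A\,(x_\perp'\xi)\,|x_\perp'\xi|\big]=0\quad\text{for all }\xi\in\mathbb R^{d-p_0}.\tag{3}$$

**Theorem 3.** *Let $\epsilon_n=0$ and $1\le p_0<d$.*

*(i) Suppose that, in probability, $n\lambda_j\to0$ for $j\in A$ and $n\lambda_j\to\infty$ for $j\in B$. Then $P(\hat\beta_B=0)\to1$ and $\sqrt n(\hat\beta_A-\beta_{0A})\xrightarrow{\mathscr D}T$.*

*(ii) A tuning rule with the oracle property exists if and only if (3) holds.*

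*(iii) If $p_0=1$, every tuning rule with $P(\hat\beta_B=0)\to1$ satisfies*

$$\liminf_{n\to\infty}nE(\hat\beta_1-\beta_{01})^2\ge\tfrac12ET^2.$$

*If (3) fails, no such rule makes $\sqrt n(\hat\beta_1-\beta_{01})$ converge in distribution to $Z^o$.*

The conditions of part (i) are met by (2) with $\tau_n=n^{-1/4}$. The next result gives the largest possible size of the extra term $H(Z_B)$ in terms of leverage.

**Theorem 4.** *If $x'\Sigma^{-1}x\le\Lambda$ almost surely, then*

$$E\big[H(Z_B)'\Sigma_{AA}H(Z_B)\big]\le\sigma^2(d-p_0)\Big\{\Big(1+\tfrac13(16\Lambda)^{1/6}\Big)^2-1\Big\}.$$

*For $d=2$ and $p_0=1$, the supremum over such designs satisfies*

$$\sup\frac{ET^2}{E(Z^o)^2}=(1+o(1))\,\frac{(16\Lambda)^{1/3}}{9}\qquad\text{as }\Lambda\to\infty,$$

*and the same holds if the designs are required to have $\Sigma=I$.*

*Remark 2.* When $d=2$ and $\Sigma=I$, the limit of the unpenalized estimator has total mean squared error $2\sigma^2$. By Theorems 3 and 4, there are such designs on which every consistent selector of the form $\hat\beta(\tilde\beta,\lambda)$ has scaled risk at least $(1+o(1))\sigma^2(16\Lambda)^{1/3}/18$. Correctly deleting an irrelevant, uncorrelated variable can therefore be arbitrarily worse than keeping it.

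## 3 Some Practical Considerations

### 3.1 Updating the Ranks

The obvious remedy is to recompute the ranks and solve again. Put $\beta^{(0)}=\tilde\beta$ and $\beta^{(k+1)}=\hat\beta(\beta^{(k)},\lambda)$, keeping the BIC value of $\lambda$ from (2). Each update turns out to replace the error by its square root.

**Theorem 5.** *Let $\epsilon_n=0$ and let $\beta_0\ne0$ be fixed. There are positive constants $c$, $C$ and $t_1$ with the following property. If $k_n$ is the first $k\ge1$ with $\|\beta^{(k)}-\beta_0\|>t_1$, then with probability tending to one*

$$c\Big(\frac{\log n}{n}\Big)^{2^{-k}}\le\|\beta^{(k)}-\beta_0\|\le C\Big(\frac{\log n}{n}\Big)^{2^{-k}}\quad\text{for all }1\le k\le k_n,$$

*and $|k_n-\log_2\log n|\le C$.*

### 3.2 Choice of Scores

A positive shift $\epsilon_n$ gives weight to the smallest residuals. The amount needed can be determined exactly.

**Theorem 6.** *Let $\beta_0$ be fixed with $1\le p_0<d$.*

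*(i) If $\sqrt n\,\epsilon_n\to\infty$, then (2) has the oracle property whenever $\tau_n/\epsilon_n\to\infty$ and $\tau_n/(\sqrt n\,\epsilon_n)\to0$.*

*(ii) If $\sqrt n\,\epsilon_n\not\to\infty$ and (3) fails, no tuning rule has the oracle property.*

*(iii) Whether or not (3) holds, BIC has the oracle property if and only if $\sqrt n\,\epsilon_n/\log n\to\infty$.*

For example, one may add $n^{3/4}$ to every Wilcoxon rank, in both the preliminary and the penalized fit. The BIC estimator then has the Wilcoxon oracle limit at each such $\beta_0$, and the penalized problem still has $n+d$ rows.

Making repeated updates locally stable is more expensive.

**Theorem 7.** *Let $\epsilon_n=\epsilon>0$ and put $\nu=\zeta/(2f_0\epsilon)-1$. If $b_n\to\beta_0$ and $\sqrt n\|b_n-\beta_0\|\to\infty$ in probability, then*

$$\hat\beta(b_n,0)-\beta_0=-\nu\,(b_n-\beta_0)+o_P(\|b_n-\beta_0\|).$$

*For standard normal errors, the supremum of the efficiency $\zeta^2/\gamma$ over such scores with $\nu\le1$ is*

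$$\frac{8c_*^2}{\pi\,E\max(c_*^2,e^2)}\approx0.939,$$

*where $c_*\approx0.648$ solves $P(|e|>c_*)=c_*\sqrt{2/\pi}$. The supremum over $\nu<1$ is the same.*

Thus no score in this class with a locally non-expanding update reaches the Wilcoxon efficiency $3/\pi\approx0.955$.

## 4 Examples

Throughout this section $\epsilon_n=0$.

### 4.1 Gaussian Predictors

If $x\sim N(0,\Sigma)$, then $x_A$ has mean zero and is independent of $x_\perp$. So (3) holds, and recalibrating (2) restores the oracle property. The BIC rule still suffers the losses of Theorem 1.

For $\Sigma=I$, standard normal errors and $\varphi(u)=u$, we have $\kappa\Gamma(h)=(2/\pi)^{3/2}\|h\|h$. A single nonzero coefficient is therefore discarded below the asymptotic threshold $\sqrt{\pi/2}\,(\log n/n)^{1/3}$. At $n=10^6$, this expression equals about 29 standard errors of the unpenalized estimator.

### 4.2 Two Samples

Let $x=(1,x_2)'$, where $x_2$ is Bernoulli with mean $p\in(0,1)$. Suppose that the intercept is nonzero and the group effect is zero. Then $x_\perp=x_2-p$ and $E[x_\perp|x_\perp|]=p(1-p)(1-2p)$. The oracle property is thus attainable only for balanced samples. Direct minimization gives

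$$H(\xi)=\Big(\frac{\sqrt p}{\sqrt p+\sqrt{1-p}}-p\Big)\xi,\qquad \frac{E(Z^o)^2}{ET^2}=\frac12+\sqrt{p(1-p)}.$$

### 4.3 An Asymptotically Least Favorable Design

For $\Lambda\ge2$, let $m=\tan\alpha=\{16(\Lambda-1)\}^{-1/6}$ with $0<\alpha<\pi/2$. With equally likely signs, take

$$x=\begin{cases}\pm\sqrt\Lambda\,(\sin\alpha,\ \cos\alpha)',&\text{with probability }1/\Lambda,\\ \pm\sqrt{\Lambda/(\Lambda-1)}\,(\cos\alpha,\ -\sin\alpha)',&\text{with probability }1-1/\Lambda.\end{cases}$$

Then $\Sigma=I$ and $\|x\|^2\le\Lambda$. Let $p_0=1$. The function $E|x_1t-x_2|^3$ is proportional to

$$\frac{|1-mt|^3}{4m^3}+|t+m|^3.$$

Its minimizer lies in $(-m,1/m)$ and solves $1-mt=2m(t+m)$. Therefore

$$H(\xi)=\frac{1-2m^2}{3m}\,\xi,\qquad\frac{ET^2}{E(Z^o)^2}=1+\Big(\frac{1-2m^2}{3m}\Big)^2\sim\frac{(16\Lambda)^{1/3}}9.\tag{4}$$

## 5 Discussion

Freezing Wilcoxon ranks changes the local geometry of the signed-rank dispersion from quadratic to cubic. The loss of curvature explains the slow rates under AIC and BIC and the instability of updating. The change from an $L_2$ to an $L_3$ projection explains why tuning cannot recover the oracle property in general. For a single penalized fit, a vanishing shift of the scores is enough to recover it, and Theorem 6 gives the exact size required.

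Our results are asymptotic and concern a fixed dimension. With leverage weights we have proved only the lower bound of Theorem 2. The impossibility statement in Theorem 3(ii) allows any $1\le p_0<d$, but the risk bound for arbitrary tuning in Theorem 3(iii) requires $p_0=1$. A risk bound of that kind for several active variables remains open.

## Appendix

Write $P_n$ and $P$ for empirical and population expectations with respect to $(x,e)$. Put $\ell=\log n/n$, $\delta=b-\beta_0$, $z=e-x'\delta$, $v_i=a_n(R_i(b))$ and

$$S(b)=\frac1n\sum_{i=1}^n v_i\,x_i\operatorname{sgn}z_i(b).$$

The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. Inequalities are asserted for large $n$.

### Proofs

A point $\beta$ solves (1) if and only if some subgradient $g$ of $L_b$ at $\beta$ satisfies

$$|g_j|\le\lambda_j\ \text{ for all }j,\qquad g_j=-\lambda_j\operatorname{sgn}\beta_j\ \text{ whenever }\beta_j\ne0.\tag{5}$$

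The scalar inequality $(s|s|-t|t|)(s-t)\ge|s-t|^3/2$ and $(I_1)$ give

$$(h-k)'\{\Gamma(h)-\Gamma(k)\}\ge c\|h-k\|^3,\qquad\|\Gamma(h)\|\le C\|h\|^2.\tag{6}$$

We also use a standard consequence of convexity. If every subgradient at every point of a sphere has positive outward component, then all minimizers lie inside the sphere.

Three lemmas are needed. The first is the main step.

**Lemma 1.** *There are events $E_n$, determined by the pairs $(x_i,e_i)$ and with $P(E_n)\to1$, on which the following holds. For all $\|\delta\|\le1$ and $\|h\|\le1$, with $\rho=\max(\|h\|,n^{-1/2})$, every subgradient $g$ of $L_b$ at $b+h$ satisfies*

$$\big\|g+S(b)-2f_0\epsilon_n\Sigma h-\kappa\Gamma(h)\big\|\le C\rho(\epsilon_n+\rho)(\rho+\|\delta\|+n^{-1/5}).\tag{7}$$

*If $\epsilon_n=0$, then also*

$$\|g+S(b)\|\le C\rho^2.\tag{8}$$

*The bound (8) remains true when arbitrary weights $w_i\in[0,1]$ are inserted in both $L_b$ and $S(b)$.*

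*Proof.* Let $M_n=K\log n$, with $K$ so large that $E[(1+\|x\|)^3\,1\{1+\|x\|>M_n\}]\le n^{-2}$. Let $\mathcal U$ be the class of subsets of $\mathbb R^{d+1}$ defined by at most three polynomial inequalities, strict or not, of degree at most two. This is a VC class. Let $E_n$ be the event on which the following hold:

(a) $\max_i(1+\|x_i\|)\le M_n$.

(b) $|P_nU-PU|\le C(\sqrt{\ell\,PU}+\ell)$ for all $U\in\mathcal U$.

(c) For every $b$, at most $2d$ of the values $|z_i(b)|$ are zero or tied.

Property (a) has probability tending to one by a union bound. So does (b), for any VC class, by the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al. 2005, Theorem 5.1). If (c) fails, a residual vector lies in one of finitely many fixed subspaces of codimension greater than $d$. The error vector then lies in the sum of that subspace and the column space of the design. This sum is a proper subspace of $\mathbb R^n$, so the event has conditional probability zero given the design.

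Work on $E_n$. Suppose that $0\le q\le\omega(1+\|x\|)^3$, that $Pq\le C\omega\rho$, and that the sets $\{q>s\}$, $s\ge0$, belong to $\mathcal U$. Integrate (b) over $0\le s\le\omega M_n^3$ and apply the Cauchy–Schwarz inequality. Larger values of $s$ contribute at most $\omega n^{-2}$. Since $\rho\ge n^{-1/2}$, we obtain

$$|P_nq-Pq|\le C\omega\Big(\sqrt{M_n^3\ell\rho}+M_n^3\ell\Big)\le C\omega\rho\,n^{-1/5}.\tag{9}$$

Let $J=1\{|z|\le|x'h|\}$. Since $E[J\mid x]\le2f_0|x'h|$, inequality (9) with $\omega=1$ gives

$$P_n\big[(1+\|x\|)^3J\big]\le C\rho.\tag{10}$$

Next we approximate the scores. For all $t\ge0$,

$$P(|z|\le t)\le2f_0t,\qquad P(|z|\le t)=2f_0t+O(t^2+t\|\delta\|).$$

Write $z_i=z_i(b)$. Property (b) and $(I_3)$ give $v_i\le\epsilon_n+C(|z_i|+\ell)$ and

$$v_i=\epsilon_n+2f_0\varphi'(0)|z_i|+O\big(z_i^2+|z_i|\|\delta\|+\sqrt{|z_i|\ell}+\ell\big).\tag{11}$$

When $J_i=1$, the remainder in (11) is at most $C(1+\|x_i\|)^2\rho(\rho+\|\delta\|+n^{-1/5})$.

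Every subgradient satisfies

$$g+S(b)=\frac1n\sum_{i=1}^n v_ix_i(\operatorname{sgn}z_i-s_i),$$

where $s_i$ is a subgradient of $|\cdot|$ at $z_i-x_i'h$. We have $|\operatorname{sgn}z_i-s_i|\le2J_i$. Together with (10) and the bound on $v_i$, this proves (8), with or without weights.

For (7), put $I_+=1\{0<z<x'h\}$ and $I_-=1\{x'h<z<0\}$. Then $\operatorname{sgn}z_i-s_i=2(I_{+,i}-I_{-,i})$ unless $z_i=0$ or $z_i=x_i'h$. By (c) there are at most $4d$ exceptions, and they contribute at most $CM_n^2(\epsilon_n+\rho)/n$. By (10) and (11), $g+S(b)$ therefore equals

$$2\epsilon_nP_n\big[x(I_+-I_-)\big]+4f_0\varphi'(0)P_n\big[x|z|(I_+-I_-)\big],$$

up to the error allowed in (7).

Apply (9) to $(\pm x_j)_+I_\pm$ with $\omega=1$, and to $(\pm x_j)_+|z|I_\pm$ with $\omega=\rho$, for each coordinate $j$ and all choices of signs. This allows us to replace $P_n$ by $P$. Finally, since $f$ is Lipschitz,

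$$P[x(I_+-I_-)]=E\Big[x\int_0^{x'h}f(s+x'\delta)\,ds\Big]=f_0\Sigma h+O\{\rho(\rho+\|\delta\|)\},$$

$$P[x|z|(I_+-I_-)]=E\Big[x\int_0^{x'h}|s|f(s+x'\delta)\,ds\Big]=\tfrac12f_0\Gamma(h)+O\{\rho^2(\rho+\|\delta\|)\}.$$

Substitution gives (7). ∎

The next lemma is a form of the classical asymptotic linearity of signed-rank statistics (see Hettmansperger and McKean 2011). We include a proof because we need varying scores and a neighborhood of fixed size. Put $Z_n=\sqrt n(\tilde\beta-\beta_0)$ and $Z_n^o=\Sigma_{AA}^{-1}(\Sigma Z_n)_A$.

**Lemma 2.** *Uniformly over $\|\delta\|\le1$,*

$$\|S(b)+\zeta\Sigma\delta\|\le C\|\delta\|^2+o_P(1)\|\delta\|+O_P(n^{-1/2}).\tag{12}$$

*Moreover, $Z_n\xrightarrow{\mathscr D}Z$ and $\sqrt n(\beta^o_A-\beta_{0A})=Z_n^o+o_P(1)$. On $E_n$ we have $\|S(\tilde\beta)\|\le C\ell(\epsilon_n+1/n)$.*

*Proof.* We have $S(b)=P_n[x\chi(z)]$, where

$$\chi(t)=\operatorname{sgn}(t)\Big\{\epsilon_n+\varphi\Big(\tfrac n{n+1}P_n(|z|\le|t|)\Big)\Big\}.$$

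The function $\chi$ is odd, non-decreasing and uniformly bounded. On $E_n$ it satisfies $\|\chi-\psi\|_\infty\le C\|\delta\|+o(1)$. Holding $\chi$ fixed and using $E\chi(e)=0$, we get

$$E\chi(e-t)=-\int\{F(s+t)-F(s)\}\,d\chi(s)=t\int\chi f'+O(t^2).$$

Since $\int|f'|=2f_0$, it follows that $P[x\chi(z)]=-\zeta\Sigma\delta+O(\|\delta\|^2)+o(1)\|\delta\|$.

The products of $x_j$ with indicators of half-spaces form a VC-subgraph class with a square-integrable envelope, and hence a Donsker class. This property is preserved under symmetric convex hulls and under limits taken both pointwise and in $L_2$ (van der Vaart and Wellner 1996, Theorems 2.10.2 and 2.10.3). The functions $x_j\chi(e-x'\delta)$, with $\chi$ monotone and uniformly bounded, thus form a Donsker class. This proves (12). Asymptotic equicontinuity also gives, uniformly over bounded $u$,

$$\sqrt n\,S(\beta_0+u/\sqrt n)=W_n-\zeta\Sigma u+o_P(1),\qquad W_n=\sqrt n\,P_n[x\psi(e)]\xrightarrow{\mathscr D}N(0,\gamma\Sigma).$$

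The function $D_n$ is convex. Its subgradients at $b$ are convex combinations of vectors $-n^{-1}\sum_i a_n(\pi_i)s_ix_i$, where the permutation $\pi$ and the signs $s_i$ are compatible with the residuals at $b$. By (c), such a sum differs from $-S(b)$ in at most $2d$ terms. Nonzero ties change a score by $O(1/n)$, and a zero residual has score at most $\epsilon_n+C/n$. By (a), every subgradient is therefore within $C\ell(\epsilon_n+1/n)$ of $-S(b)$. This gives the bound on $S(\tilde\beta)$.

The sphere argument, with radius $M/\sqrt n$ and $M$ large, now shows that $Z_n=O_P(1)$. Hence $\zeta\Sigma Z_n=W_n+o_P(1)$. The same argument on the subspace $\beta_B=0$ gives $\zeta\Sigma_{AA}\sqrt n(\beta_A^o-\beta_{0A})=W_{nA}+o_P(1)$. ∎

The statements about $S$ and $Z_n$ involve only the pairs $(x_i,e_i)$, so they also hold when $\beta_0$ depends on $n$. Combining the two lemmas, for $h=o_P(1)$ every subgradient of $L_{\tilde\beta}$ at $\tilde\beta+h$ satisfies

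$$g=2f_0\epsilon_n\Sigma h+\kappa\Gamma(h)+o_P(1)\,\rho(\epsilon_n+\rho).\tag{13}$$

This holds uniformly over $h$ in any shrinking ball.

**Lemma 3.** *There are positive constants $C_0$ and $t_0$ such that, on $E_n$, $\|\hat\beta(b,\lambda)-\beta_0\|<t$ whenever*

$$C_0(\|\delta\|+n^{-1/2})\le t\le t_0\quad\text{and}\quad t(\epsilon_n+t)\ge C_0\big(\|S(b)\|+\|\lambda_A\|\big).$$

*Proof.* Take $\|u\|=t$ and $h=u-\delta$. For large $C_0$ we have $\rho\le2t$, $u'\Sigma h\ge ct^2$ and, by (6), $u'\Gamma(h)\ge ct^3$. For small $t_0$, (7) shows that every subgradient $g$ of $L_b$ at $\beta_0+u$ satisfies

$$u'g\ge ct^2(\epsilon_n+t)-t\|S(b)\|.$$

A subgradient of the penalty has inner product at least $-t\|\lambda_A\|$ with $u$, because the coordinates in $B$ contribute non-negative terms. The sum is positive for large $C_0$, and the sphere argument applies. ∎

*Proof of Theorem 1.* (i) Lemma 3 gives $h=\hat\beta-\tilde\beta=O_P(\sqrt{\tau_n/n})$. By (13), the subgradient in (5) is $O_P(\tau_n/n)$. For $j\in B$ we have $n\lambda_j/\tau_n=1/|\tilde\beta_j|\to\infty$. Hence $\hat\beta_B=0$ with probability tending to one.

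Put $u=\sqrt{n/\tau_n}\,h$. Then $u_B=o_P(1)$, and (5) and (13) yield

$$\kappa\Gamma_j(u_A,0)=-1/\beta_{0j}+o_P(1),\qquad j\in A.$$

The limiting equations characterize the minimizer $\mu$ of the strictly convex, coercive function $\frac\kappa3E|x_A't|^3+\sum_{j\in A}t_j/\beta_{0j}$. They exclude $\mu=0$. By (6), $u_A\to\mu$ in probability. The claim follows because $\sqrt{n/\tau_n}\,(\tilde\beta-\beta_0)=o_P(1)$.

(ii) Consider the sphere $\|h\|=Mr_n$ about $\tilde\beta$. By (6) and (13), $h'g\ge cM^3r_n^3$ on this sphere with probability tending to one. The penalty is convex and non-negative, and its value at $\tilde\beta$ is at most $dr_n^3$. Its subgradients at $\tilde\beta+h$ therefore have inner product at least $-dr_n^3$ with $h$. For large $M$, the sphere argument gives $\|\hat\beta-\tilde\beta\|<Mr_n$. Since $\tilde\beta-\beta_0=o_P(r_n)$, the upper bound follows.

Now let $\beta_0=r_n\theta$. The point $\beta=0$ corresponds to $h=-r_n(\theta+o_P(1))$. By (13), uniformly over the subgradients there,

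$$\frac{|g_j|}{\lambda_j}=\frac{|g_j\tilde\beta_j|}{r_n^3}\xrightarrow{P}\kappa|\theta_j\Gamma_j(\theta)|.$$

If all the ratios are below one, zero is the unique minimizer. If some ratio exceeds one for every subgradient, (5) fails at zero. ∎

*Proof of Theorem 2.* Let $S^w$ be the weighted version of $S$, and put $t_n=\{\tau_n/(n\beta_{01})\}^{1/2}$. The assumptions give

$$n^{-1/2}=o(t_n),\qquad t_n\le r_n\le\beta_{01},\qquad\lambda_1=t_n^2(1+o_P(1)).$$

Suppose that $\|\hat\beta^w-\beta_0\|<ct_n$ with $c<1$. Then $\hat\beta^w_1>0$, so $g_1=-\lambda_1$ in (5). Outside an event of probability tending to zero, $\rho\le2ct_n$, and (8) gives

$$S_1^w(b)\ge\lambda_1-4Cc^2t_n^2>0$$

when $c$ is small enough.

Changing the signs of all the errors changes the signs of the residuals at $b$ and leaves the ranks and weights unchanged. So $S_1^w(b)$ has a symmetric distribution, and $P(S_1^w(b)>0)\le1/2$. ∎

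*Proof of Theorem 3.* Define

$$G(t,\xi)=E\big[x_A\,(x_A't-x_\perp'\xi)\,|x_A't-x_\perp'\xi|\big].$$

Then $G(H(\xi),\xi)=0$ and, as in (6),

$$(t-H(\xi))'G(t,\xi)\ge c\|t-H(\xi)\|^3.\tag{14}$$

This shows that $H$ is continuous. By its definition, $H(s\xi)=sH(\xi)$ for all real $s$.

Consider a point $\beta=(\beta_{0A}+U/\sqrt n,\,0)$ with $U=O_P(1)$, and let $h=\beta-\tilde\beta$. Then $\sqrt n\,x'h=x_A'(U-Z_n^o)-x_\perp'Z_{nB}$. For any shift $\epsilon_n$, (13) gives

$$ng_A=2f_0\sqrt n\,\epsilon_n\Sigma_{AA}(U-Z_n^o)+\kappa G(U-Z_n^o,Z_{nB})+o_P(1+\sqrt n\,\epsilon_n).\tag{15}$$

Write $U_n=\sqrt n(\hat\beta_A-\beta_{0A})$.

(i) Lemma 3 gives $\hat\beta-\beta_0=O_P(n^{-1/2})$, and so $ng=O_P(1)$ by (13). Condition (5) then gives $P(\hat\beta_B=0)\to1$ and $ng_A=o_P(1)$. From (14) and (15),

$$U_n=Z_n^o+H(Z_{nB})+o_P(1).$$

(ii) If (3) holds, the last display proves the oracle property for the rules in (i).

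Conversely, suppose that some rule has the oracle property. For later use, assume only that $\sqrt n\,\epsilon_n=O(1)$. Then $U_n-Z_n^o=o_P(1)$, and (15) gives $ng_A=\kappa G(0,Z_{nB})+o_P(1)$. Whatever the value of $\lambda$, (5) requires $\operatorname{sgn}(\beta_{0j})g_j\le0$ for $j\in A$, with probability tending to one. Hence

$$\operatorname{sgn}(\beta_{0j})\,G_j(0,Z_B)\le0\quad\text{almost surely.}$$

The vector $Z_B$ has full support, and $G(0,\cdot)$ is continuous and odd. Therefore $G(0,\cdot)\equiv0$, which is (3).

(iii) By symmetry we may take $\beta_{01}>0$. Put $T_n=Z_n^o+H(Z_{nB})$ and fix $\eta>0$. At the point with $U=T_n+\eta$, (14) and (15) show that every subgradient has $ng_1\ge c\eta^2+o_P(1)$. With probability tending to one, this point has a positive first coordinate, so the penalty is non-decreasing there for every $\lambda$. By convexity along the line $\beta_B=0$, it follows that $P(U_n\le T_n+\eta)\to1$. Letting $\eta\downarrow0$ gives

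$$\liminf_{n\to\infty}P(U_n<-s)\ge P(T<-s)\quad\text{for all }s\ge0.$$

Multiply by $2s$ and integrate. Fatou's lemma and the symmetry of $T$ give $\liminf EU_n^2\ge ET^2/2$.

If $U_n$ converges in distribution to $Z^o$, the same tail bound and the symmetry of $Z^o$ give

$$E(Z^o)^2\ge ET^2=E(Z^o)^2+EH(Z_B)^2.$$

This forces $H\equiv0$. ∎

*Proof of Theorem 4.* Fix $\xi$ such that $V=x_\perp'\xi$ has $EV^2=1$, and put $Y=V-x_A'H(\xi)$. The Cauchy–Schwarz inequality gives $|V|\le\sqrt\Lambda$, so $E|V|^3\le\sqrt\Lambda$. Since $E[x_AY|Y|]=0$,

$$E|Y|^3=E[VY|Y|]\le E[|V|Y^2].$$

For $s,v\ge0$, considering $s\ge v$ and $s<v$ separately shows that

$$s^2(s-v)\ge(s-v)_+^3-\tfrac4{27}v^3.$$

Consequently $E(|Y|-|V|)_+^3\le4\sqrt\Lambda/27$. By the triangle inequality and the monotonicity of $L_p$ norms,

$$(EY^2)^{1/2}\le1+(4\sqrt\Lambda/27)^{1/3}=1+\tfrac13(16\Lambda)^{1/6}.$$

Orthogonality of $x_A$ and $x_\perp$ gives $EY^2=1+H(\xi)'\Sigma_{AA}H(\xi)$.

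Let $\Sigma_\perp=E[x_\perp x_\perp']$. The covariance of $Z_B$ is $\sigma^2\Sigma_\perp^{-1}$, so $E[Z_B'\Sigma_\perp Z_B]=\sigma^2(d-p_0)$. The first assertion now follows from the homogeneity of $H$. It gives the upper bound in the second assertion, and (4) gives the matching lower bound. ∎

*Proof of Theorem 5.* Put $\Delta_k=\|\beta^{(k)}-\beta_0\|$. By Theorem 1(i) and Lemma 2, there are positive constants $c'$ and $C'$ such that, with probability tending to one,

$$\beta_B^{(1)}=0,\qquad c'\sqrt\ell\le\Delta_1\le C'\sqrt\ell,\qquad\|\lambda_A\|\le C'\ell,\qquad\|\lambda\|\le n^{-1/3}.$$

The last bound uses the fact that no $Z_j$ has an atom at zero. For $t_1$ small, (12) also gives, with probability tending to one,

$$\|S(b)+\zeta\Sigma\delta\|\le\tfrac12\zeta\,s_0\|\delta\|\quad\text{whenever }c'\sqrt\ell\le\|\delta\|\le t_1,\tag{16}$$

where $s_0$ is the smallest eigenvalue of $\Sigma$. Work on the intersection of these events with $E_n$.

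We show by induction that, for $1\le k<k_n$,

$$\Delta_k\le c_1\sqrt{\Delta_k}\le\Delta_{k+1}\le C_1\sqrt{\Delta_k},\tag{17}$$

where $c_1$ and $C_1$ do not depend on $t_1$ once it is small. Take $b=\beta^{(k)}$. By induction $\Delta_k\ge\Delta_1$, so (16) applies and $\|S(b)\|+\|\lambda_A\|\le C\Delta_k$. Lemma 3 gives the last inequality in (17).

For the lower bound, let $h=\beta^{(k+1)}-b$ and let $g$ satisfy (5).

- If $k=1$, then $\delta_B=0$, and (16) gives $\|S_A(b)\|\ge c\Delta_1$. Also $\|g_A\|\le C'\ell=o(\Delta_1)$.
- If $k\ge2$, then $\Delta_k\ge\Delta_2\ge c\ell^{1/4}$. So $\|g\|\le n^{-1/3}=o(\Delta_k)$ uniformly in $k$, while $\|S(b)\|\ge c\Delta_k$.

In both cases $\|g+S(b)\|\ge c\Delta_k$. By (8), $\rho\ge c\sqrt{\Delta_k}$. This exceeds $n^{-1/2}$, so $\|h\|\ge c\sqrt{\Delta_k}$. Since $\Delta_{k+1}\ge\|h\|-\Delta_k$, (17) follows for small $t_1$.

Choose $c<\min(1,c',c_1^2)$ and $C>\max(1,C',C_1^2)$, and take $t_1<c$. Induction in (17) gives $c\,\ell^{2^{-k}}\le\Delta_k\le C\ell^{2^{-k}}$ for $k\le k_n$. In particular, $k_n$ is finite and

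$$c\,\ell^{2^{-(k_n-1)}}\le t_1<C\ell^{2^{-k_n}}.$$

Thus $2^{k_n}$ lies between two positive constant multiples of $\log(1/\ell)$. Enlarging $C$ completes the proof. ∎

*Proof of Theorem 6.* (i) We have $\|S(\tilde\beta)\|+\|\lambda_A\|=o_P(\epsilon_n/\sqrt n)$. Lemma 3 gives $\hat\beta-\beta_0=O_P(n^{-1/2})$, and (13) gives $g=O_P(\epsilon_n/\sqrt n)$. For $j\in B$,

$$\sqrt n\,\lambda_j/\epsilon_n=\tau_n/(\epsilon_n|Z_{nj}|)\xrightarrow{P}\infty,$$

so $P(\hat\beta_B=0)\to1$. Dividing (15) by $\sqrt n\,\epsilon_n$ and using (5) gives $U_n-Z_n^o=o_P(1)$.

(ii) Pass to a subsequence on which $\sqrt n\,\epsilon_n$ is bounded, and apply the converse argument in the proof of Theorem 3(ii).

(iii) Sufficiency follows from (i). For necessity, suppose that the oracle property holds and that $\sqrt n\,\epsilon_n=O(\log n)$ along a subsequence. Then (15) gives $ng_A=o_P(\log n)$ along it. But (5) requires $n|g_j|=\log n/|\tilde\beta_j|$ for $j\in A$ with probability tending to one, a contradiction. ∎

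*Proof of Theorem 7.* Put $\delta=b_n-\beta_0$. By (12), $S(b_n)=-\zeta\Sigma\delta+o_P(\|\delta\|)$. Lemma 3 gives $h=\hat\beta(b_n,0)-b_n=O_P(\|\delta\|)$. Taking $g=0$ in (7), we obtain

$$2f_0\epsilon\Sigma h=-\zeta\Sigma\delta+o_P(\|\delta\|),$$

which is the first assertion.

For standard normal errors, $2f_0=E|e|$ and $\zeta=E[|e|\psi(|e|)]$. So $\nu\le1$ means $\zeta\le2\epsilon E|e|$. Put $\psi_c(t)=\max(c,t)$ for $t>0$. Integration by parts gives

$$E[|e|\psi_c(|e|)]=cE|e|+P(|e|>c).$$

This equals $2cE|e|$ at $c=c_*$ and is less than $2cE|e|$ for $c>c_*$.

Both $\nu$ and the efficiency are unchanged when the scores are rescaled, so we may assume that $\zeta=2c_*E|e|$. Then $\nu\le1$ implies $\psi(t)\ge\epsilon\ge c_*$ for $t>0$, and hence

$$(\psi(t)-t)^2\ge(\psi_{c_*}(t)-t)^2.$$

Take expectations at $t=|e|$. The cross terms agree, so $\gamma\ge E\max(c_*^2,e^2)$. This is the stated upper bound.

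To approach it, let $\Phi$ be the standard normal distribution function and use

$$\psi(t)=\min\{\psi_c(t),K\}+\eta\,(2\Phi(t)-1),\qquad t>0,$$

with $K>c>c_*$ and $\eta>0$. The corresponding score satisfies $(I_3)$ with $\epsilon=c$, and it has $\nu<1$ when $\eta$ is small. Let $\eta\downarrow0$, then $K\to\infty$, and finally $c\downarrow c_*$. ∎
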